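# The Backhaul Profit Maximization Problem: A Quadratic-Size Formulation That Dominates the Triples Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a mixed integer program (MIP) for the backhaul profit maximization problem on $n$ locations that has $O(n^2)$ variables, constraints, and nonzero coefficients. The enhanced triples formulation of Dong, Bai, Olinick, and Yu has $\Theta(n^3)$ variables and nonzeros. The new model uses the same binary variables and no more constraints, and its linear programming (LP) bound is at least as strong on every instance. This remains true when arbitrary route cuts and request cuts are added to both models. On one family of instances the new bound is smaller by a factor of at least $(n-1)/2$. Two lower bounds show that the result is sharp. Quadratic size is necessary for any formulation. Moreover, domination of the triples bound cannot be upgraded to containment in the triples relaxation: $\Omega(n^3)$ inequalities are needed merely to ensure that every fractionally accepted request has a path of fractionally used arcs.

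**Key words:** freight logistics, pickup and delivery, extended formulations

## 1. Introduction

A truck that has finished its scheduled work must still drive home. If time permits, its operator can earn money on that trip by carrying loads between locations along the way. The *backhaul profit maximization problem* (BPMP) asks for the most profitable combination of a homeward route and a set of loads. The route has a length limit, the truck has a weight limit, and the cost of each mile depends on the weight on board.

Yu and Dong (2013) modeled the BPMP with one flow variable for each request and arc, which gives up to $\Theta(n^4)$ variables. Dong et al. (2020) replaced this node-arc model with the *triples formulation*, using a representation of multicommodity flow from Dong et al. (2015). Their main result is that this formulation is valid. Its enhanced version has $O(n^2)$ binary variables and structural constraints, but $\Theta(n^3)$ continuous variables and nonzeros. They also use it to derive a closed-form upper bound on profit. Bai and Olinick (2022) evaluate cuts and other refinements for both models. These refinements do not reduce the number of triples variables.

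Quadratic-size models are known for related problems. Gouveia and Ruthmair (2015) show that the commodities of a one-to-one pickup and delivery tour can be replaced by a single load together with precedence constraints. Zha et al. (2022) give a quadratic-size model of this type for selective pickup and delivery. Aggregating the load can, however, damage the LP relaxation. For example, if only the net change of load at each location is recorded, then two opposite requests of equal weight, accepted to the same fraction, earn revenue without using any capacity. To our knowledge, no explicit model of subcubic size has been shown to attain the triples bound.

In this paper we give such a model, the *shadow formulation*. It is smaller than the enhanced triples formulation by a factor of order $n$, and its LP bound is never worse. It can be written down from the data in $O(n^2)$ operations, with no separation routine or auxiliary LP. The idea is to place each accepted load on the direct arc between its endpoints, and to leave unused capacity on the arcs that the vehicle actually drives. The resulting vector, the *shadow*, is a convex combination of feasible routes. Imposing routing constraints on it recovers everything that the triples variables contribute to the bound. We also prove that quadratic size is optimal, and that any relaxation *contained in* the triples relaxation must have cubic size in the worst case.

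Several ingredients are classical. We eliminate subtours with the flow of Gavish and Graves (1978). Flows of unused capacity appear in two-commodity routing models (e.g., Baldacci et al. 2004). For a fixed route, the shadow is essentially the network-flow model of interval scheduling (Arkin and Silverberg 1987). Our constraint on its length is a single metric inequality in the sense of Iri (1971) and Onaga and Kakusho (1971). What is new is the use of the shadow as a second, fractional route inside the MIP, the resulting dominance theorem, and the cubic lower bound.

Section 2 defines the problem and recalls the triples formulation. Section 3 presents the shadow formulation and establishes its validity, size, and strength. Section 4 gives the lower bounds, the longer of which is proved in the appendix. Section 5 discusses the scope of the results.

## 2. The BPMP

We follow the definitions of Dong et al. (2020). References to their theorems and tables use the numbering of the arXiv version.

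### 2.1. Formal Problem Definition

There are $n\ge4$ nodes. The vehicle starts at node $1$ and ends at node $n$. The *customers* are $\mathcal C=\{2,\dots,n-1\}$, and we write $m=n-2$ for their number. The arc set is $\mathcal A=\{(i,j):i<n,\ j>1,\ i\ne j\}$, so $|\mathcal A|=m^2+m+1$. The set of triples is
$$\mathcal T=\{(i,j,k):(i,j)\in\mathcal A,\ k\in\mathcal C\setminus\{i,j\}\}.$$
The distances $d_{ij}\ge0$ satisfy $d_{ij}\le d_{ik}+d_{kj}$ for all $(i,j,k)\in\mathcal T$. They need not be symmetric.

Each request $(i,j)$ in a set $\mathcal R\subseteq\mathcal A$ has weight $w_{ij}>0$. The vehicle has capacity $Q>0$, empty weight $v\ge0$, and distance limit $D\ge d_{1n}$. The price and the cost per ton-mile are $p\ge0$ and $c\ge0$.

A *route* is a simple path from $1$ to $n$ of length at most $D$. We identify it with its incidence vector $x\in\{0,1\}^{\mathcal A}$. The vector $y\in\{0,1\}^{\mathcal R}$ marks the accepted requests. Throughout, $q\in\mathbb R^{\mathcal A}$ abbreviates
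$$q_{ij}=w_{ij}y_{ij}\ \text{ for }(i,j)\in\mathcal R,\qquad q_{ij}=0\ \text{ otherwise}.$$

Suppose that the route visits $i$ before $j$ for every accepted request $(i,j)$. The *load vector* $\theta\in\mathbb R^{\mathcal A}$ is then the sum, over accepted requests, of $w_{ij}$ times the incidence vector of the part of the route from $i$ to $j$. If in addition every entry of $\theta$ is at most $Q$, we call $(x,y)$ a *plan*. Its profit is
$$F(x,y,\theta)=p\,d\cdot q-c\,d\cdot\theta-cv\,d\cdot x. \tag{1}$$
The BPMP is to find a plan of maximum profit $z^*$.

For $f\in\mathbb R^{\mathcal A}$, let $f^+(k)$ and $f^-(k)$ be the sums of $f$ over the arcs leaving and entering node $k$. The *net outflow* of $f$ at $k$ is $f^+(k)-f^-(k)$.

### 2.2. Triples Formulation of the BPMP

Let $\mathbf 1_{ij}$ be the unit vector of arc $(i,j)$, and put $\gamma_{ij}^k=\mathbf 1_{ik}+\mathbf 1_{kj}-\mathbf 1_{ij}$. The variable $u_{ij}^k$ measures flow from $i$ to $j$ that is diverted through $k$. The *enhanced triples formulation* maximizes (1) subject to

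$$x^+(1)=x^-(n)=1,\qquad d\cdot x\le D, \tag{2}$$

$$x^-(k)=x^+(k)\le1\qquad (k\in\mathcal C), \tag{3}$$

$$s_i-s_j+(n-1)x_{ij}+(n-3)x_{ji}\le n-2\qquad (i,j\in\mathcal C,\ i\ne j), \tag{4}$$

$$\theta=q+\sum_{(i,j,k)\in\mathcal T}u_{ij}^k\,\gamma_{ij}^k, \tag{5}$$

$$\theta\le Qx, \tag{6}$$

$$q^+(i)\le Q\quad(i<n),\qquad q^-(j)\le Q\quad(j>1). \tag{7}$$

Here $x$ and $y$ are binary, $u\ge0$, and $1\le s_i\le n$ for $i>1$. Constraints (4) are the subtour elimination constraints of Miller et al. (1960), as lifted by Desrochers and Laporte (1991). We write $z_{\mathrm T}$ for the optimal value of the LP relaxation and call it the *triples bound*.

We will use two simple facts.

**Observation 1.** *Let $\gamma=\gamma_{ij}^k$. Then $\gamma^+(k)=\gamma^-(k)=1$, both sums are zero at every other node, and $d\cdot\gamma\ge0$. The sum of $\gamma$ over the arcs leaving any node set is nonnegative.*

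For the last claim, if $(i,j)$ leaves a set, then so does $(i,k)$ or $(k,j)$.

**Observation 2.** *Every convex combination of routes satisfies (2)–(4) for some $s\in[1,m]^{\mathcal C}$.*

For a single route, number the visited customers $1,2,\dots$ in order and give each unvisited customer the value $1$. The left side of (4) is then $n-2$ if $x_{ij}=1$ or $x_{ji}=1$, and at most $m-1$ otherwise. Averaging gives the general case.

## 3. Shadow Formulation of the BPMP

We introduce the shadow through an example in Subsection 3.1, and state the MIP and prove it valid in Subsection 3.2. Subsection 3.3 compares its LP bound with the triples bound. Subsection 3.4 derives a closed-form bound on profit.

### 3.1. Representing Flow with a Shadow Route

Given $x$, $y$, and $\theta$, define the *shadow*
$$\hat x=x+\frac{q-\theta}{Q}. \tag{8}$$
Equivalently, $\hat x=e+q/Q$, where $e=x-\theta/Q$. In a plan, $e_{ij}$ is the fraction of the vehicle that travels empty on arc $(i,j)$.

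For example, let $Q=1$ and take the route $1\to2\to3\to4$. Accept four requests, of weights $w_{12}=0.2$, $w_{13}=0.5$, $w_{24}=0.3$, and $w_{34}=0.4$. Table 1 lists the nonzero entries of the shadow.

**Table 1. Example shadow calculation**

| Arc | $x$ | $q$ | $\theta$ | $e$ | $\hat x$ |
|---|---|---|---|---|---|
| $(1,2)$ | 1 | 0.2 | 0.7 | 0.3 | 0.5 |
| $(2,3)$ | 1 | 0 | 0.8 | 0.2 | 0.2 |
| $(3,4)$ | 1 | 0.4 | 0.7 | 0.3 | 0.7 |
| $(1,3)$ | 0 | 0.5 | 0 | 0 | 0.5 |
| $(2,4)$ | 0 | 0.3 | 0 | 0 | 0.3 |

This shadow is the combination of the routes $1\to3\to4$, $1\to2\to4$, and $1\to2\to3\to4$ with weights $0.5$, $0.3$, and $0.2$. One can picture the vehicle as three compartments, each of which skips the stops that its cargo merely passes through. The same thing happens for every plan.

**Lemma 1.** *The shadow of a plan $(x,y)$ is a convex combination of routes. Each of them is obtained from $x$ by skipping customers and has length at most $d\cdot x$.*

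*Proof.* We have $\hat x\ge0$ because $\theta\le Qx$ and $q\ge0$. An accepted request $(i,j)$ contributes $w_{ij}$ units of flow from $i$ to $j$ to each of $\theta$ and $q$. These two vectors therefore have the same net outflows, and by (8) so do $\hat x$ and $x$. Hence $\hat x$ is a unit flow from $1$ to $n$.

If $\hat x_{ij}>0$, then $(i,j)$ is an arc of the route or an accepted request. In both cases the route visits $i$ before $j$. The support of $\hat x$ is thus acyclic, and flow decomposition writes $\hat x$ as a convex combination of paths from $1$ to $n$ whose node sequences are subsequences of the route. By the triangle inequality, each has length at most $d\cdot x\le D$. $\square$

### 3.2. BPMP MIP with a Shadow Route

The formulation keeps the binary variables $x$ and $y$ and uses the following continuous variables:

- $e_{ij}\ge0$ for $(i,j)\in\mathcal A$, the unused fraction of capacity;
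- $g_{ij}\ge0$ for $(i,j)\in\mathcal A$ with $i\in\mathcal C$, the number of customers visited so far (we set $g_{1j}=0$);
- $a_k\in[0,1]$ and $s_k\ge0$ for $k\in\mathcal C$, the visit indicator and the position of customer $k$;
- $\sigma_k\in[1,m]$ for $k\in\mathcal C$, sequence variables for the shadow.

In this model $\theta$ and $\hat x$ are not variables. They abbreviate the linear expressions
$$\theta=Q(x-e),\qquad \hat x=e+q/Q,$$
which satisfy (8). The *shadow formulation* maximizes (1) subject to

$$x^+(1)=1,\qquad d\cdot x\le D, \tag{9}$$

$$x^-(k)=a_k=x^+(k)\qquad(k\in\mathcal C), \tag{10}$$

$$g^-(k)+a_k=s_k=g^+(k)\qquad(k\in\mathcal C), \tag{11}$$

$$e_{ij}+g_{ij}/m\le2x_{ij}\qquad((i,j)\in\mathcal A), \tag{12}$$

$$s_i-s_j+(m+1)y_{ij}\le m\,a_i\qquad((i,j)\in\mathcal R,\ i,j\in\mathcal C), \tag{13}$$

$$\hat x^+(1)=1,\qquad d\cdot\hat x\le d\cdot x, \tag{14}$$

$$\hat x^-(k)=\hat x^+(k)\le a_k\qquad(k\in\mathcal C), \tag{15}$$

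$$\sigma_i-\sigma_j+(n-1)\hat x_{ij}+(n-3)\hat x_{ji}\le n-2\qquad(i,j\in\mathcal C,\ i\ne j). \tag{16}$$

Constraints (9)–(13) describe the vehicle's route and place each pickup before its delivery. Constraints (14)–(16) are routing constraints for the shadow. The inequality in (14) is equivalent to $d\cdot\theta\ge d\cdot q$: the ton-miles carried are at least the ton-miles billed.

Constraint (12) may be split into the tighter pair $e_{ij}\le x_{ij}$ and $g_{ij}\le mx_{ij}$. All theorems below hold for either version. We merge the two only to keep the constraint count below that of the enhanced triples formulation.

**Theorem 1.** *The shadow formulation is valid. Specifically, binary vectors $(x,y)$ extend to a feasible solution if and only if they form a plan. In every such solution, $\theta$ is the load vector of the plan and the objective value is its profit.*

*Proof.* Let $(x,y)$ be a plan with load vector $\theta$. For a visited customer $k$, set $a_k=1$ and let $s_k\in\{1,\dots,m\}$ be its position among the visited customers. For every other customer set $a_k=s_k=0$. Put $e=x-\theta/Q$, and $g_{ij}=s_ix_{ij}$ for $i\in\mathcal C$.

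Constraints (9)–(11) hold by construction. Constraint (12) holds because $0\le e\le x$ and $g\le mx$. For (13), if $y_{ij}=0$, then $s_i-s_j\le s_i\le ma_i$. If $y_{ij}=1$, then $a_i=1$ and $s_i-s_j\le-1$. Lemma 1 gives (14) and (15). Together with Observation 2, it also supplies $\sigma$ satisfying (16).

Conversely, consider any feasible solution with binary $x$ and $y$.

*The vector $x$ is a route.* By (9), (10), and $a\le1$, the arcs of $x$ form a path from $1$ to $n$ together with cycles of customers, all node-disjoint. By (12), $e$ and $g$ vanish off these arcs. Suppose that $S$ is the node set of one of the cycles. Then the net outflows of $g$ over $S$ sum to zero. By (11) they sum to $\sum_{k\in S}a_k=|S|$, a contradiction. So $x$ is a path, and it is a route by (9). Since $g$ is zero on its first arc, (11) shows that $s_k$ is the position of each visited customer $k$. For an unvisited customer, $s_k=0$.

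*Every accepted request is served in order.* Let $y_{ij}=1$. Then $\hat x_{ij}\ge w_{ij}/Q>0$, so (15) shows that each customer among $i$ and $j$ is visited. If $i=1$ or $j=n$, then $i$ comes first. Otherwise (13) gives $s_j\ge s_i+1$.

*The vector $\theta$ is the load vector.* Off the route, $\theta=Q(x-e)$ vanishes. By (9), (10), (14), and (15), the vector $\theta-q=Q(x-\hat x)$ has zero net outflow at node $1$ and at every customer. Fix a route arc $(k,l)$, and let $S$ consist of the route nodes up to and including $k$. The net outflow of $\theta$ from $S$ is $\theta_{kl}$. No accepted request enters $S$ from outside. Hence the net outflow of $q$ from $S$ is the total weight picked up in $S$ and delivered after $k$, which is the load on $(k,l)$. The two net outflows are equal, so $\theta_{kl}$ is that load.

Finally, $e\ge0$ gives $\theta_{kl}\le Q$. Thus $(x,y)$ is a plan, and (1) is its profit. $\square$

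Table 2 compares the two models in the largest case, $\mathcal R=\mathcal A$. The variable and constraint counts for the triples model are from Tables 2 and 3 of Dong et al. (2020).

**Table 2. Comparison of MIP sizes**

| | Enhanced triples | Shadow |
|---|---|---|
| Binary variables | $2n^2-6n+6$ | $2n^2-6n+6$ |
| Continuous variables | $n^3-6n^2+15n-11$ | $2n^2-4n+1$ |
| Structural constraints | $3n^2-7n+9$ | $3n^2-7n+7$ |
| Nonzero coefficients | $\Theta(n^3)$ | $\Theta(n^2)$ |

To verify the last column, note that there are $|\mathcal A|+m^2+3m$ continuous variables and $4+6m+|\mathcal A|+2m(m-1)$ constraints. Each arc-indexed variable occurs in at most seven constraints, and each constraint contains at most three node-indexed variables. For $n=50$, the number of continuous variables falls from 110,739 to 4,801.

### 3.3. Comparison of Formulation Strength

Let $z_{\mathrm S}$ be the optimal value of the LP relaxation of the shadow formulation. We compare it with $z_{\mathrm T}$ by means of the following identity.

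**Lemma 2.** *For any real vectors $x,y,\theta$, with $\hat x$ given by (8),*
$$F(x,y,\theta)=F(\hat x,y,q)-c(Q+v)\,(d\cdot x-d\cdot\hat x).$$

*Proof.* Let $\Delta=d\cdot x-d\cdot\hat x$. By (8), $d\cdot\theta=d\cdot q+Q\Delta$. Substitute this and $d\cdot x=d\cdot\hat x+\Delta$ into (1). $\square$

The comparison also covers additional cuts. For sets $P\subseteq\mathbb R^{\mathcal A}$ and $Y\subseteq\mathbb R^{\mathcal R}$, let $z_{\mathrm T}(P,Y)$ be the supremum of (1) over the triples relaxation with the conditions $x\in P$ and $y\in Y$ added. Define $z_{\mathrm S}(P,Y)$ in the same way by adding $\hat x\in P$ and $y\in Y$ to the shadow relaxation. An infeasible problem has value $-\infty$.

**Theorem 2 (Main theorem).** *For every BPMP instance,*
$$z^*\le z_{\mathrm S}\le z_{\mathrm T}.$$
*More generally, $z_{\mathrm S}(P,Y)\le z_{\mathrm T}(P,Y)$ for all $P$ and $Y$. If $P$ is convex and contains every route, and $Y$ contains the request vector of every plan, then the shadow formulation with the added conditions is still valid.*

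*Proof.* Theorem 1 gives $z^*\le z_{\mathrm S}$. The last assertion follows from Theorem 1 and Lemma 1, because the shadow of every plan lies in $P$.

Take a feasible point of the shadow relaxation with $\hat x\in P$ and $y\in Y$. Define a point for the triples relaxation by
$$x'=\hat x,\qquad y'=y,\qquad \theta'=q,\qquad u'=0,$$
with $s'_1=0$, $s'_n=n-1$, and $s'_k=\sigma_k$ for $k\in\mathcal C$. We check its feasibility.

- We have $x'=e+q/Q\ge0$. By (14) and (15), $x'$ is a unit flow from $1$ to $n$ whose inflow and outflow are at most $1$ at every node. This gives (3), the equations in (2), and $x'\le1$.
- By (14) and (9), $d\cdot x'\le d\cdot x\le D$.
- Constraint (4) is (16), and $1\le s'_i\le n$ for $i>1$.
- Constraint (5) holds because $u'=0$ and $\theta'=q$.
- Constraint (6) holds because $Qx'-\theta'=Qe\ge0$.
- Constraint (7) follows from $q\le Qx'$ and the bounds on the inflow and outflow of $x'$.

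Also $x'\in P$ and $y'\in Y$. Finally, Lemma 2 and (14) give $F(x,y,\theta)\le F(x',y',\theta')$. Taking the supremum proves $z_{\mathrm S}(P,Y)\le z_{\mathrm T}(P,Y)$, and the case with no added conditions is $z_{\mathrm S}\le z_{\mathrm T}$. $\square$

Thus any valid inequality for routes can be transferred to the shadow, at a cost of at most twice its number of nonzeros. This includes subtour elimination inequalities. Theorem 2 also covers the cover cuts (in $x$) and the pairwise demand cuts (in $y$) examined by Bai and Olinick (2022). Choosing $Y$ to fix some request variables shows that dominance persists under branching on requests.

The same point $(x',y',\theta',u',s')$ shows that $z_{\mathrm S}$ is also at most the LP bounds of two other models of Dong et al. (2020).

- Their basic triples formulation requires $\theta\ge0$, $u_{ij}^k\le Qx_{ik}$, and $s_i-s_j+(n+1)x_{ij}\le n$ on $\mathcal A$. The first two conditions are immediate. The third follows from (16) and $0\le x'\le1$ on arcs between customers, and from $s'_i-s'_j\le-1$ on the other arcs.
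- For their enhanced node-arc formulation, send $y_{ij}$ units of commodity $(i,j)$ on the arc $(i,j)$ alone.

The improvement in the bound can be large. In the next result it comes from the visit variable in (13).

**Theorem 3.** *For every $n\ge4$ there is an instance in which each request can be served on its own and*
$$0<z_{\mathrm S}\le\frac{2}{n-1}\,z_{\mathrm T}.$$
*The inequality remains true if $x$ is restricted to the convex hull of all routes in the triples relaxation.*

*Proof.* Let all distances equal $1$, and take $D=3$, $v=0$, and $p>c$. Place a request of weight $w=Q/(m(m-1))$ on every ordered pair of distinct customers. The route $1\to i\to j\to n$ serves request $(i,j)$ with profit $(p-c)w$, so $z_{\mathrm S}>0$.

Let $x$ be the average of these $m(m-1)$ routes. Set every $y_{ij}=1$, and put $u=0$ and $\theta=q$. Observation 2 gives (2)–(4). On each arc between customers we have $q_{ij}=Qx_{ij}$, and $q$ vanishes elsewhere, so (5)–(7) hold. This point has value $(p-c)Q$, and its $x$ lies in the convex hull of the routes.

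Now take any point of the shadow relaxation. By (9) and (10), $1+\sum_k a_k=d\cdot x\le3$. Sum (13) over all ordered pairs of customers. The $s$ terms cancel, leaving
$$(m+1)\sum_{(i,j)\in\mathcal R}y_{ij}\le m(m-1)\sum_{k\in\mathcal C}a_k\le2m(m-1).$$
Hence $d\cdot q\le2Q/(n-1)$. By Lemma 2 and (14), the objective value is at most $(p-c)\,d\cdot q\le2(p-c)Q/(n-1)$. $\square$

### 3.4. Upper Bound on Profit

The shadow relaxation also satisfies the closed-form bound of Dong et al. (2020, Theorem 5).

**Corollary 1.** *Let $\kappa=Q\max\{p-c,0\}-cv$. Then $z_{\mathrm S}\le\max\{\kappa D,\ \kappa d_{1n}\}$. In particular, $z_{\mathrm S}\le(pQ-cQ-cv)D$ whenever $pQ\ge c(Q+v)$.*

*Proof.* By Lemma 2, (14), and $0\le q\le Q\hat x$, the objective value is at most
$$(p-c)\,d\cdot q-cv\,d\cdot\hat x\le\kappa\,d\cdot\hat x.$$
The shadow is a nonnegative unit flow from $1$ to $n$, so the triangle inequality gives $d\cdot\hat x\ge d_{1n}$. Constraints (9) and (14) give $d\cdot\hat x\le D$. $\square$

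We close the section by explaining why the triples variables can be removed without weakening the bound. A similar effect is familiar in network loading, where the LP relaxation sends each commodity along a shortest path (see, e.g., Magnanti et al. 1995).

**Theorem 4.** *If constraints (4) are omitted, the triples relaxation has an optimal solution with $u=0$.*

*Proof.* Take a feasible point and form its shadow. By (5) and (8),
$$\hat x=x-\frac1Q\sum_{(i,j,k)\in\mathcal T}u_{ij}^k\gamma_{ij}^k.$$
Observation 1 shows that $\hat x$ satisfies (2) and (3), and that $d\cdot\hat x\le d\cdot x$. Constraint (6) gives $\hat x\ge q/Q\ge0$, and therefore also $\hat x\le1$. Replacing $(x,\theta,u)$ by $(\hat x,q,0)$ thus preserves feasibility. By Lemma 2 it does not lower the objective value. With $u=0$ the feasible vectors $(x,y,\theta)$ form a nonempty polytope, so the optimum is attained. $\square$

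The triples variables therefore affect the value of the relaxation only through their interaction with (4). Constraint (16) accounts for that interaction by imposing (4) directly on the shadow.

## 4. Lower Bounds on Formulation Size

Theorem 2 raises two questions. Can the size be reduced further? And can a model of subcubic size have a relaxation that lies inside the triples relaxation in the variables $(x,y)$? Both answers are negative.

We use the framework of extended formulations (Yannakakis 1991). A *linear relaxation* of a BPMP instance is a polyhedron $E$, in any dimension, with an affine map $\pi:E\to\mathbb R_{\ge0}^{\mathcal A}\times\mathbb R_{\ge0}^{\mathcal R}$ whose image contains every plan. Its *size* is the number of inequalities in the description of $E$, including bounds on variables. Equations are not counted, and all coefficients may depend arbitrarily on the instance. The shadow relaxation has size $O(n^2)$, and the triples relaxation has size $\Theta(n^3)$.

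**Theorem 5.** *If $N$ of the requests can each be served on their own, then every linear relaxation has size at least $N$.*

*Proof.* Write the inequalities of $E$ as $b_\ell(\xi)\ge0$ for $\ell=1,\dots,r$, with each $b_\ell$ affine. Choose $\xi_0\in E$ mapping to a plan that accepts nothing. For $t=1,\dots,N$, choose $\xi_t\in E$ mapping to a plan that accepts only request $t$.

If $r<N$, there is a nonzero $\alpha\in\mathbb R^N$ such that $\sum_t\alpha_t\bigl(b_\ell(\xi_t)-b_\ell(\xi_0)\bigr)=0$ for every $\ell$. Then $\xi_0+\lambda\sum_t\alpha_t(\xi_t-\xi_0)$ lies in $E$ for all real $\lambda$. Its image has $y_t=\lambda\alpha_t$, which is negative for some $t$ and $\lambda$. This is a contradiction. $\square$

Since $N$ can be of order $n^2$, the size of the shadow formulation is optimal up to a constant factor in the worst case.

For the second question we need only a weak property of the triples relaxation. A linear relaxation *enforces reachability* if, whenever $(x,y)\in\pi(E)$ and $y_{ij}>0$, there is a directed path from $i$ to $j$ whose arcs all have positive $x$-value.

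**Lemma 3.** *The triples relaxation enforces reachability. It continues to do so if $Q$ is replaced by any larger number.*

*Proof.* Let $S$ be the set of nodes reachable from $i$ along arcs with positive $x$-value. Then $x$ vanishes on the arcs leaving $S$. Sum (5) and (6) over these arcs. By Observation 1, the sum of $q$ is at most the sum of $\theta$, which is at most zero. Since $q\ge0$, it follows that $q_{ij}>0$ implies $j\in S$. $\square$

**Theorem 6.** *Let $I,K,J$ be disjoint sets of $h\ge2$ customers each. Suppose that, for all $(i,k,j)\in I\times K\times J$, the route $1\to i\to k\to j\to n$ with the single accepted request $(i,j)$ is a plan. Then every linear relaxation that enforces reachability has size at least*
$$\frac{h^2(h-1)}4.$$

The proof is given in the appendix.

The hypothesis holds with $h=\lfloor(n-2)/3\rfloor$ whenever every ordered pair of customers has a request of weight at most $Q$ and $D$ permits all routes with three customers. For every such instance, a linear relaxation whose image lies inside that of the triples relaxation needs $(1/108-o(1))n^3$ inequalities. By Lemma 3, this is so even if the triples relaxation is first loosened by multiplying $Q$ by an arbitrarily large factor. On these instances, then, the least possible size is $\Theta(n^2)$ for matching the triples bound and $\Theta(n^3)$ for containment in the triples relaxation.

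## 5. Conclusions and Directions for Future Work

We have shown that the BPMP has a valid formulation of size $O(n^2)$ whose LP bound is never worse than the triples bound and can be better by a factor of order $n$. This size is optimal, and the guarantee cannot be upgraded to polyhedral containment below cubic size. Theorems 1 and 2 also extend to several requests between one pair of nodes. One lets $q_{ij}$ be their total accepted weight and writes (13) once for each request. The proofs are unchanged.

Our results concern formulation size and LP bounds. We report no computational experiments and make no claim about solution times. Theorem 2 covers route cuts, request cuts, and branching on requests. It does not cover branching on the arc variables $x$, or cuts that couple route and request decisions. In particular, we do not claim to dominate the disaggregated node-arc model, with $\Theta(n^4)$ constraints, discussed in Section 2.3 of Dong et al. (2020). It would be interesting to know whether an explicit model of cubic size attains that bound, and how the shadow formulation performs within a branch-and-cut solver.

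## Appendix. Proof of Theorem 6

The proof is a double count based on the supports of slacks, in the spirit of the combinatorial bounds of Yannakakis (1991) and Fiorini et al. (2013). We combine it with a linear dependence argument, which allows us to assume only reachability.

### A.1. Notation

Let $(E,\pi)$ enforce reachability, and write the inequalities of $E$ as $b_\ell(\xi)\ge0$ for $\ell=1,\dots,r$. For each $(i,k,j)\in I\times K\times J$, fix a point $\xi_{ikj}\in E$ that maps to the corresponding plan in Theorem 6. Let
$$H_\ell=\{(i,k,j):b_\ell(\xi_{ikj})>0\}.$$

For $i\in I$, $j\in J$, and $U\subseteq K$, consider the arcs
$$\Gamma(i,U,j)=\{(i,k):k\in U\}\cup\{(k,j):k\in K\setminus U\}.$$
Every path $i\to k\to j$ with $k\in K$ uses one of them. The triples whose routes use one of these arcs form the set
$$B(i,U,j)=\bigl(\{i\}\times U\times J\bigr)\cup\bigl(I\times(K\setminus U)\times\{j\}\bigr).$$

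For $i\in I$ and $k\in U\subseteq K$, let $M(i,k,U)$ be the set of indices $\ell$ for which there are distinct $j,j'\in J$ with
$$H_\ell\subseteq B(i,U,j)\qquad\text{and}\qquad(i,k,j')\in H_\ell. \tag{17}$$
We show that each of these sets is large, and that no index belongs to many of them.

### A.2. Each Set Is Large

**Lemma 4.** *For all $i\in I$ and $k\in U\subseteq K$, we have $|M(i,k,U)|\ge h-1$.*

*Proof.* Write $M=M(i,k,U)$ and suppose that $|M|\le h-2$. The homogeneous system
$$\sum_{j\in J}\alpha_j=0,\qquad\sum_{j\in J}\alpha_j\,b_\ell(\xi_{ikj})=0\quad(\ell\in M)$$
has $h$ unknowns and at most $h-1$ equations. Take a nonzero solution $\alpha$. Its entries sum to zero, so $\alpha_{j^*}>0$ for some $j^*\in J$.

Let $\bar\xi$ be the average of the chosen points over all triples outside $B(i,U,j^*)$. Such triples exist because $h\ge2$. For $\eta>0$ put
$$\xi=\bar\xi+\eta\sum_{j\in J}\alpha_j\,\xi_{ikj}.$$
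This is an affine combination of points of $E$. It therefore satisfies the equations of $E$, and
$$b_\ell(\xi)=b_\ell(\bar\xi)+\eta\sum_{j\in J}\alpha_j\,b_\ell(\xi_{ikj}).$$

We claim that $b_\ell(\xi)\ge0$ for every $\ell$ when $\eta$ is small. There are three cases.

- If $b_\ell(\bar\xi)>0$, the claim holds by continuity.
- If $\ell\in M$, the sum vanishes.
- Otherwise $b_\ell(\bar\xi)=0$ and $\ell\notin M$. The first condition gives $H_\ell\subseteq B(i,U,j^*)$. By (17), the second then gives $b_\ell(\xi_{ikj})=0$ for all $j\ne j^*$. The sum equals $\alpha_{j^*}b_\ell(\xi_{ikj^*})\ge0$.

Fix $\eta>0$ small enough that $\xi\in E$, and let $(x,y)=\pi(\xi)$. Every triple with first entry $i$ and last entry $j^*$ lies in $B(i,U,j^*)$. Hence $y_{ij^*}=\eta\alpha_{j^*}>0$.

On the other hand, $x$ is supported on the layered network $1\to I\to K\to J\to n$, and it vanishes on $\Gamma(i,U,j^*)$. Indeed, the routes averaged in $\bar\xi$ avoid these arcs. The perturbation contributes $\eta\sum_j\alpha_j=0$ on $(i,k)$, and since $k\in U$ it involves no other arc of $\Gamma(i,U,j^*)$. So no path from $i$ to $j^*$ has positive $x$-value on all its arcs. This contradicts reachability. $\square$

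### A.3. Each Inequality Belongs to Few Sets

**Lemma 5.** *For each $\ell$, there are at most $2^{h+1}$ choices of $(i,k,U)$ with $k\in U$ and $\ell\in M(i,k,U)$.*

*Proof.* Let $K_\ell$ be the set of middle entries of triples in $H_\ell$. Say that $k\in K_\ell$ has *label* $j$ if every triple of $H_\ell$ with middle entry $k$ has last entry $j$. A node has at most one label.

Suppose that $\ell\in M(i,k,U)$, with $j$ and $j'$ as in (17). The definition of $B(i,U,j)$ gives three facts.

1. Some triple of $H_\ell$ has middle entry $k$, and every such triple has first entry $i$. Thus $k\in K_\ell$, and $i$ is determined by $\ell$ and $k$.
2. Every node of $K_\ell\setminus U$ has label $j$.
3. Node $k$ does not have label $j$, because $(i,k,j')\in H_\ell$.

Group the choices by the set $W=U\setminus\{k\}$, which takes at most $2^h$ values. By fact 1, it suffices to show that each $W$ arises from at most two nodes $k$.

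Put $L=K_\ell\setminus W$. By facts 1–3, any such $k$ lies in $L$, and all nodes of $L\setminus\{k\}$ share a label that $k$ does not have. If $|L|\le2$, there are at most two candidates for $k$.

If $|L|\ge3$, suppose that $k_1\ne k_2$ are both candidates, and take a third node $k_3\in L$. Since $k_1$ is a candidate, $k_3$ has a label that $k_1$ does not have. Since $k_2$ is a candidate, $k_1$ and $k_3$ have the same label. This is a contradiction, so there is at most one candidate. $\square$

### A.4. Completion of the Proof

There are $h^2\,2^{h-1}$ choices of $(i,k,U)$ with $i\in I$ and $k\in U\subseteq K$. By Lemmas 4 and 5,
$$h^2\,2^{h-1}(h-1)\le\sum_{(i,k,U)}|M(i,k,U)|\le r\,2^{h+1}.$$
Hence $r\ge h^2(h-1)/4$. $\square$
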